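# Downlink MIMO Channel Estimation with a Model-Free UE: The Asymptotic Minimax Tradeoff Among Measurements, Bits and Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In frequency division duplex (FDD) massive MIMO, it is attractive to let the user equipment (UE) compress its channel blindly and to leave all modeling to the base station (BS). This paper determines the worst-case cost of doing so. A channel model is any set of $2^B$ points that approximates the channel within a known squared error $D$. The UE takes $T$ nonadaptive orthogonal measurements in white Gaussian noise and returns $R>B$ bits. We let $B$, $R$ and $T$ grow proportionally, with a channel dimension $n$ that is subexponential in $T$. In this regime we find, in closed form, the smallest squared error that can be guaranteed with high probability for all models. First, a UE that shares a random seed with the BS and knows nothing about the model beyond $B$ and $D$ attains this error, with exhaustive search at the BS. Second, on a worst-case model no UE does better, even if it may store $o(2^B)$ model-dependent bits. Without noise and with $R\ll T\ll n$, the optimal error is $DR/(R-B)$.

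## I. Introduction

In an FDD system, the BS learns the downlink channel state information (CSI) from a short message sent by the UE. Classical limited feedback places a channel model at both ends, in the form of a codebook [2]. Parametric methods and learned autoencoders do so as well. All of them require the UE to hold the model and to fit it.

An alternative is one-sided feedback, where the UE applies a generic compression and only the BS uses the model [1], [3], [4]. Shrestha, Shao, Hong, Ma and Fu [1] analyzed this architecture for $K$-path channels. Their UE applies a dithered scalar quantizer to random projections of either a least squares channel estimate or the received pilots. They bounded the mean squared error of the maximum likelihood estimator by the inverse square root of the number of projections, up to model-dependent factors. They also observed a tradeoff between the number of projections and their precision, and suggested that compression tailored to the channel could save bits.

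The question behind that work is how much accuracy must be given up when the model is taken away from the UE. A bound for one quantizer and one model cannot answer it. One has to optimize over all encoders and decoders, with measurements and bits both limited.

**Contributions.** We solve this problem in the minimax sense, for nonadaptive orthogonal measurements and in the proportional limit. Let $b=B/T$, $r=R/T>b$ and $\tau=T/n$, and let $\nu$ be the noise variance per measurement. Define

$$
P=(D+\nu)\frac{2^{r}-1}{2^{r-b}-1}-\nu,\qquad
D^\star=P-\tau\,(1-2^{-r})\frac{P^2}{P+\nu}. \tag{1}
$$

- **Recoverability for every model.** One randomized UE, which is told $B$, $D$ and $\nu$ but not the model, lets the BS reach squared error $D^\star+\delta$ with high probability, for any fixed $\delta>0$ (Theorem 1). A variant that works directly on $O(T)$ received pilots reaches $P+\delta$ (Theorem 2). The BS uses exhaustive search.
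- **A matching converse, also for trained UEs.** Suppose that $\log n=o(T)$ and that the UE's measurements and encoder are specified by $o(2^B)$ bits, which may depend on the model. Then there is a model on which the probability of reaching $D^\star-\delta$ tends to zero (Theorem 3).
- **Multipath channels.** For $K$ paths with bounded gains and noiseless pilots, a model-free UE needs only $1+\eta$ times the bits of a direct quantization of the path parameters, plus $O_\eta(K)$, for any fixed $\eta\in(0,1]$ (Corollary 1).

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\mathfrak j=\sqrt{-1}$. The density of $\mathcal{CN}(0,s)$ is $\psi_s(w)=(\pi s)^{-1}e^{-|w|^2/s}$. A term $o_P(1)$ tends to zero in probability.

## II. Signal Model and Background

### A. Signal Model

The BS has $N$ antennas and the UE has $M$. A pilot $\mathbf s_t$ is received as $\mathbf y_t=\mathbf H\mathbf s_t+\mathbf n_t$, with $\mathbf n_t\sim\mathcal{CN}(\mathbf 0,\sigma_n^2\mathbf I)$. Put $n=MN$ and $\mathbf h=\mathrm{vec}(\mathbf H)$.

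A *model* is a set $\mathcal C\subset\mathbb C^n$. We assume only that

$$
|\mathcal C|\le 2^B,\qquad \|\mathbf h-\mathbf c^\natural\|^2\le D\ \text{ for some }\mathbf c^\natural\in\mathcal C. \tag{2}
$$

For example, $\mathcal C$ may be a net of the $K$-path channels or the output set of a $B$-bit autoencoder. A UE that knows both $\mathbf h$ and $\mathcal C$ achieves error $D$ with $B$ bits.

Our UE observes

$$
\mathbf x=\mathbf A\mathbf h+\mathbf e\in\mathbb C^T,\qquad \mathbf A\mathbf A^{\rm H}=n\mathbf I_T,\qquad \mathbf e\sim\mathcal{CN}(\mathbf 0,\nu\mathbf I). \tag{3}
$$

The rows of $\mathbf A$ are denoted by $\mathbf a_i^{\rm H}$. Equation (3) covers three situations.

1. If $M=1$, it describes $T$ orthogonal pilots of energy $N$, with $\nu=\sigma_n^2$. Thus $T$ is exactly the pilot length.
2. For any $M$, suppose that the pilot matrix satisfies $\mathbf S\mathbf S^{\rm H}=\mathbf I$. Any $T$ complex linear projections of the least squares estimate $\mathbf Y\mathbf S^{\rm H}$ are a function of such an $\mathbf x$, with $\nu=n\sigma_n^2$.
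3. If $\nu=0$, any $T$ complex linear measurements of $\mathbf h$ are a function of such an $\mathbf x$.

An *encoder* consists of $\mathbf A$ and an arbitrary measurable map from $\mathbf x$ to $R$ bits. Both may depend on a random seed that is shared with the BS and is independent of the channel and the noise. A *decoder* maps the bits, the seed and $\mathcal C$ to an estimate $\hat{\mathbf h}\in\mathbb C^n$.

### B. One-Sided Compression: Prior Art

Covering numbers control recovery from Gaussian measurements for generative models [5] and for arbitrary priors [6]. In our notation, [6] obtains squared error $O(D+\nu)$ from $O(B)$ unquantized measurements. A one-bit counterpart is given in [7]. Errors that decay exponentially with the number of bits are known for sparse signals [8], [9]. These results do not identify the optimal constant relating the error to $D$. Recent rate-distortion studies of CSI feedback [10], [11] concern specified channel statistics.

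A model known only to the decoder is a form of side information. Dithered quantization is nearly optimal for all sources [12], and Zamir [13] showed that hiding side information from the encoder costs at most half a bit per real dimension. That bound assumes a fully observed source. Here it amounts to $n$ bits, which can far exceed the feedback budget.

We use several existing ideas. The quantizer is the layered rejection-sampled quantizer of Ling and Li [14], followed by Wyner–Ziv binning [15]. The telescoping of predictive log-losses is standard [16]. The threshold in our converse is the capacity of a Gaussian relay that does not know the codebook [17], and rearrangement was applied to Gaussian relays in [18]. The hard instance behaves like the all-or-nothing models of [19].

To our knowledge, (1) is new. The main technical step is an estimator showing that, at every sampling ratio, no model is harder than a random Gaussian one.

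## III. Proposed Approach

Following [1], we consider two ways of forming the measurements. They share one quantizer and one recovery procedure. The design constants $\sigma,k,r',F,\rho_0,\ell,\epsilon,L$ are fixed in the proofs and do not grow with $T$. By discarding a bounded number of measurements, we assume that $kF$ divides $T$.

### A. Operations at UE

*1) Scheme 1.* The UE observes (3), where $\mathbf A/\sqrt n$ consists of $T$ rows of a Haar-distributed unitary matrix.

*2) Scheme 2.* The BS sends $LT$ independent pilots $\mathbf s_t\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. With independent uniform sign vectors $\mathbf w_t\in\{\pm1\}^M$ drawn from the seed, the UE accumulates

$$
x_i=\frac1{\sqrt L}\sum_{t=(i-1)L+1}^{iL}\mathbf w_t^{\top}\mathbf y_t=\mathbf a_i^{\rm H}\mathbf h+e_i .
$$

The $\mathbf a_i$ are now i.i.d. instead of orthogonal. The $e_i$ are i.i.d. $\mathcal{CN}(0,\nu)$ with $\nu=M\sigma_n^2$, and are independent of $\mathbf A$.

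*3) Quantization.* Split $\mathbf x$ into blocks of $k$ entries, viewed as vectors in $\mathbb R^{2k}$. Independently for each block, the seed supplies a step size $\Delta=2\sigma\sqrt\Gamma$, where $\Gamma\sim\mathrm{Gamma}(k+1,1)$. It also supplies i.i.d. dithers $\mathbf d_1,\mathbf d_2,\ldots$, uniform on $[0,1)^{2k}$.

At trial $j$, the block is rounded to the nearest point $\Delta(\mathbf z+\mathbf d_j)$ with $\mathbf z\in\mathbb Z^{2k}$. The UE accepts the first trial whose rounding error has norm at most $\Delta/2$. The pair $(j,\mathbf z)$ is the *label* of the block. The accepted points form a vector $\mathbf u\in\mathbb C^T$.

*4) Hashing.* The label sequence is written injectively as a finitely supported binary sequence $(\beta_l)$. With fair bits $(\chi_l)$ from the seed, the UE sends

$$
\sum_l\chi_{i+l}\beta_l \bmod 2,\qquad i=1,\ldots,R .
$$

### B. Recovery at BS

Put $\omega=\nu+\sigma^2$ and $s=D+\omega$.

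*1) Recovering $\mathbf u$.* Let $p=\pi^k/(4^kk!)$, which is the acceptance probability of a trial. Consider a label sequence with trial numbers $j$ and reconstruction $\mathbf u'$. For $\mathbf c\in\mathcal C$, give it the weight

$$
W_{\mathbf c}=\prod_{\rm blocks}p(1-p)^{j-1}\Delta^{2k}\ \cdot\ \prod_{i=1}^T\psi_s(u_i'-\mathbf a_i^{\rm H}\mathbf c). \tag{4}
$$

The BS lists all sequences with $\max_{\mathbf c}W_{\mathbf c}\ge2^{-r'T}$ and takes one that matches the received hash.

*2) Prediction.* In Scheme 1, let $\mathbf\Pi_i$ project onto the orthogonal complement of $\mathbf a_1,\ldots,\mathbf a_{i-1}$, and set

$$
|\mathbf v|_i^2=\frac{n}{n-i+1}\|\mathbf\Pi_i\mathbf v\|^2 .
$$

In Scheme 2, set $\mathbf\Pi_i=\mathbf I$ and $|\mathbf v|_i=\|\mathbf v\|$. Divide the measurements into $F\ge4$ consecutive folds of size $m=T/F$. Put $\rho=\sqrt F(2\rho_0+\sqrt D)$. The following steps do not use the last fold.

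- *Localize.* Find the least squares fit $\mathbf c_0\in\mathcal C$ on fold 1. Keep $\mathcal C'=\{\mathbf c\in\mathcal C:\|\mathbf c-\mathbf c_0\|\le\rho_0+\sqrt D\}$.
- *Propose.* Let $\mathcal I$ be the union of folds $2,\ldots,F-2$. For $i\in\mathcal I$, define a distribution on $\mathcal C'$ by
$$
\mu_i(\mathbf c)\propto\prod_{j\in\mathcal I,\,j<i}\psi_s(u_j-\mathbf a_j^{\rm H}\mathbf c).
$$
Compute the mean and covariance of $\mathbf\Pi_i\mathbf c$ under $\mu_i$. Let $\mathcal V_i$ be the affine space through the mean that is spanned by the $\ell$ leading eigenvectors, omitting those with eigenvalue zero. In the norm $|\cdot|_i$, take an $\epsilon$-net of the ball of radius $\rho$ about the mean in $\mathcal V_i$, with at most $(1+2\rho/\epsilon)^{2\ell}$ points. These points are *candidates*.
- *Select.* Among all candidates, output the $\mathbf v$ that minimizes $\sum_j|u_j-\mathbf a_j^{\rm H}\mathbf v|^2$ on fold $F-1$.

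*3) Combination.* Scheme 2 returns $\hat{\mathbf h}=\mathbf v$. Scheme 1 repeats the prediction with each fold $f$ placed last, which gives $\mathbf v^{(f)}$. Define

$$
P_F=s\,2^{bF/(F-3)}-\omega,\qquad \lambda=\frac{P_F}{P_F+\omega}.
$$

Scheme 1 returns

$$
\hat{\mathbf h}=\mathbf\Pi_{T+1}\mathbf v^{(1)}+\frac1n\sum_{f=1}^F\ \sum_{j\in\text{fold }f}\mathbf a_j\big[(1-\lambda)\mathbf a_j^{\rm H}\mathbf v^{(f)}+\lambda u_j\big]. \tag{5}
$$

**Remark 1.** The UE never uses $\mathcal C$. In Scheme 2 it performs $O(MT)$ additions, an expected $O(T)$ roundings and one binary convolution. The hidden constants depend on the design constants and can be large.

## IV. Recoverability Analysis

### A. Preliminaries

**Assumption 1.** The numbers $D>0$ and $\nu\ge0$ are fixed and known. As $T\to\infty$, we have $B/T\to b$ and $R/T\to r$, with $0<b<r<\infty$. Whenever (3) is used, $T\le n$ and $T/n\to\tau\in[0,1]$.

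"With high probability" (w.h.p.) means that the probability over the seed and the noise tends to one, uniformly over all pairs $(\mathcal C,\mathbf h)$ satisfying (2).

We need three properties of the measurement vectors. In Scheme 1, we extend them to $\mathbf a_1,\ldots,\mathbf a_n$ using the remaining rows of the Haar matrix.

**Fact 1.** *The following hold for both schemes. In (a) and (b), expectations are conditional on $\mathbf a_1,\ldots,\mathbf a_{i-1}$, and $\mathbf v$ is fixed.*

*(a) With $\zeta=(n-i+1)^{-1/2}$ in Scheme 1 and $\zeta=(2/L)^{1/2}$ in Scheme 2,*
$$
\big|\mathbb E\,e^{\mathfrak j\Re(\mathbf a_i^{\rm H}\mathbf v)}-e^{-|\mathbf v|_i^2/4}\big|\le\zeta|\mathbf v|_i .
$$

*(b) There is an absolute constant $C$ such that, for every nonempty set $\mathcal S$ of indices $j\ge i$,*
$$
\mathbb E\Big(\frac1{|\mathcal S|}\sum_{j\in\mathcal S}|\mathbf a_j^{\rm H}\mathbf v|^2-|\mathbf v|_i^2\Big)^4\le \frac{C|\mathbf v|_i^8}{|\mathcal S|^2}.
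$$

*(c) For every $\gamma>0$ there are $t>0$ and $L_0$ such that, for $L\ge L_0$, $m<T$ and $\|\mathbf v\|=1$,*
$$
\Pr\Big(\frac1m\sum_{j\le m}|\mathbf a_j^{\rm H}\mathbf v|^2\le t^2\Big)\le\gamma^m .
$$

The proof is in Appendix A.

### B. Recoverability of Schemes 1 and 2

**Theorem 1.** *Let Assumption 1 hold and let $\delta>0$. The constants of Scheme 1 can be chosen as functions of $(b,r,D,\nu,\delta)$ so that w.h.p.*
$$
\|\hat{\mathbf h}-\mathbf h\|^2\le D^\star+\delta .
$$

**Theorem 2.** *Let Assumption 1 hold with $\nu=M\sigma_n^2$ and arbitrary $n$, and let $\delta>0$. The constants of Scheme 2, including $L$, can be chosen as functions of $(b,r,D,\nu,\delta)$ so that w.h.p.*
$$
\|\hat{\mathbf h}-\mathbf h\|^2\le P+\delta .
$$

The proofs are in Appendices B and C. The idea is that the mixtures $\mu_i$ predict the measurements almost as well as $\mathbf c^\natural$, losing at most $B$ bits in total. A mixture cannot predict the component of $\mathbf h$ that lies outside its leading principal directions. Hence one of the spaces $\mathcal V_i$ must pass close to $\mathbf h$.

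### C. Optimality

A UE with a fixed architecture and $S$ programmable bits realizes at most $2^S$ encoders. The next theorem allows the encoder to be chosen from such a family after the model is revealed.

**Theorem 3.** *Let Assumption 1 hold with $\log n=o(T)$, and let $0<\delta<D^\star$. For each $T$, let $\mathcal E$ be a family of encoders for (3) with $\log|\mathcal E|=o(2^B)$. Then there are a model $\mathcal C$ and a distribution on the channels satisfying (2) for which*
$$
\max_{\text{encoder in }\mathcal E}\ \sup_{\rm decoder}\ \Pr\big(\|\hat{\mathbf h}-\mathbf h\|^2\le D^\star-\delta\big)\to0 .
$$

The proof is in Appendix D. Together, Theorems 1 and 3 show that $D^\star$ is the limiting minimax error at every fixed outage probability in $(0,1)$. On the worst model, a learned compression matrix or a neural encoder of this size gains nothing over a model-free UE.

**Remark 2.** Without noise, (1) becomes

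$$
\frac{D^\star}{D}=\big(1-\tau+\tau2^{-r}\big)\frac{2^r-1}{2^{r-b}-1}.
$$

Three cases are of interest.

- *Bits are scarce.* If $\tau=0$ and $b,r\to0$ at a fixed ratio, the loss tends to $R/(R-B)$. Doubling the feedback leaves a loss of 3 dB, while an excess of 10% leaves a factor of 11.
- *Measurements are scarce.* If $r\to\infty$, the loss tends to $(1-\tau)2^{b}$.
- *The channel is fully observed.* If $\tau=1$, then $D^\star=D$ exactly when $r-b=\log_2(2-2^{-r})$. At high rate this approaches half a bit per real dimension, the value in [13]. Our criterion is outage at a fixed message length, whereas [13] concerns average distortion.

**Remark 3.** An encoder may ignore measurements. For fixed $B$, $R$, $n$ and $\nu$, the minimax error is therefore nonincreasing in $T$. The interior optimum seen in the experiments of [1] disappears once the quantizer outputs are hashed. Also, $D^\star=P$ when $\tau=0$. If moreover $\nu=0$ and $\log n=o(T)$, then Scheme 2 is optimal among schemes that retain $T$ nonadaptive linear measurements.

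### D. The Double Directional Model

Consider the channels of [1],

$$
[\mathbf H]_{i,j}=\sum_{l=1}^K\beta_l\,e^{\mathfrak j(i\theta_l+j\phi_l)},\qquad |\beta_l|\le\kappa, \tag{6}
$$

for $0\le i<M$ and $0\le j<N$. The spatial frequencies $\theta_l,\phi_l$ are arbitrary.

**Corollary 1.** *Fix $\eta\in(0,1]$, let $\varepsilon\in(0,1]$, and suppose that the pilots are noiseless. Scheme 2 with*
$$
R=(1+\eta)K\big[\log_2(MN)+4\log_2(K/\varepsilon)\big]+O_\eta(K)
$$
*bits and $O_\eta(R)$ pilots achieves $\|\widehat{\mathbf H}-\mathbf H\|_{\rm F}^2\le\varepsilon^2\kappa^2MN$ for each channel (6), with probability tending to one as $R\to\infty$.*

*Proof.* Let $\gamma=\varepsilon\sqrt\eta/(6K)$. Quantize each $\theta_l$, $\phi_l$ and $\beta_l$ to accuracy $\gamma/M$, $\gamma/N$ and $\gamma\kappa$, respectively. This takes at most $5M/\gamma$, $5N/\gamma$ and $9/\gamma^2$ points, and changes each entry of $\mathbf H$ by at most $3K\gamma\kappa$. Thus (2) holds with

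$$
B=\lceil K\log_2(225MN/\gamma^4)\rceil,\qquad D=\eta\varepsilon^2\kappa^2MN/4 .
$$

Since $\nu=0$, we may rescale so that $D=1$. Take $R=\lceil(1+\eta)B\rceil$. As $b\to0$, we have $P/D\to(1+\eta)/\eta\le2/\eta$. Hence, with $T$ a large constant multiple of $B$, Theorem 2 gives error at most $4D/\eta$. ∎

The error therefore decays exponentially in $R/K$, and $O_\eta(K\log(2KMN/\varepsilon))$ pilots suffice. For its own quantizer and estimator, [1] proves polynomial decay and requires at least order $K^2$ pilots under direct compression. Theorem 3 concerns worst-case models, so it gives no lower bound for the particular model (6).

## V. Conclusion

We determined the asymptotic minimax error of one-sided CSI feedback with nonadaptive orthogonal measurements. It is an explicit function of the numbers of measurements and bits, the noise level, and the size and accuracy of the model. Random projection, dithered quantization and hashing attain it. A UE that stores a vanishing number of bits per codeword cannot improve on it in the worst case.

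Our decoder is not computationally efficient, and the UE must be given a resolution matched to $D$. Efficient decoders for structured models, the cost of an unknown $D$, and finite-length behavior are left open.

## Appendix A: Proof of Fact 1

*Scheme 1.* Let $d=n-i+1$. In coordinates that are orthonormal for $|\cdot|_i$, the functional $\mathbf v\mapsto\mathbf a_i^{\rm H}\mathbf v$ is represented by $\mathbf a=\sqrt d\,\mathbf G/\|\mathbf G\|$, with $\mathbf G\sim\mathcal{CN}(\mathbf 0,\mathbf I_d)$. By rotation invariance,

$$
\mathbb E|(\mathbf a-\mathbf G)^{\rm H}\mathbf v|^2=\frac{|\mathbf v|_i^2}{d}\,\mathbb E(\|\mathbf G\|-\sqrt d)^2\le\frac{|\mathbf v|_i^2}{d}.
$$

This gives (a).

For (b), let $m=|\mathcal S|$. The average has the law of $|\mathbf v|_i^2X$, where

$$
X=\frac dm\cdot\frac{\sum_{j\le m}|G_j|^2}{\|\mathbf G\|^2}.
$$

The variable $X$ is the conditional expectation of $m^{-1}\sum_{j\le m}|G_j|^2$ given $\mathbf G/\|\mathbf G\|$. Jensen's inequality and the fourth moment bound for i.i.d. sums give $\mathbb E(X-1)^4\le C/m^2$.

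For (c), take $d=n$. Then $mX/n$ has the law of the $m$th smallest of $n-1$ independent uniform variables. Therefore

$$
\Pr(X\le t^2)\le\binom{n-1}{m}\Big(\frac{mt^2}{n}\Big)^m\le(et^2)^m .
$$

*Scheme 2.* Write $\mathbf v=\mathrm{vec}(\mathbf V)$. Given the signs, $\mathbf a_i^{\rm H}\mathbf v\sim\mathcal{CN}(0,\bar Z)$, where $\bar Z$ is the average of $L$ independent copies of $Z=\|\mathbf V^\top\mathbf w\|^2$. We have $\mathbb EZ=\|\mathbf v\|^2$. The Khintchine and Minkowski inequalities give $\mathbb EZ^2\le3\|\mathbf v\|^4$ and $\mathbb EZ^4\le105\|\mathbf v\|^8$.

The function $y\mapsto e^{-y^2/4}$ is 1-Lipschitz, and

$$
\mathbb E\big|\sqrt{\bar Z}-\|\mathbf v\|\big|\le\frac{\mathbb E\big|\bar Z-\|\mathbf v\|^2\big|}{\|\mathbf v\|}\le\sqrt{2/L}\,\|\mathbf v\| .
$$

This gives (a). Part (b) follows from independence and $\mathbb E|\mathbf a_i^{\rm H}\mathbf v|^8\le24\cdot105\|\mathbf v\|^8$.

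For (c), Chebyshev's inequality gives $\Pr(\bar Z<1/2)\le8/L$. Hence $\Pr(|\mathbf a_i^{\rm H}\mathbf v|^2\le2t^2)\le8/L+4t^2$. If an average is at most $t^2$, then at least half of its terms are at most $2t^2$. This has probability at most $2^m(8/L+4t^2)^{m/2}$, which proves (c). ∎

## Appendix B: Recovery of the Quantized Measurements

**Lemma 1.** *We have $u_i=\mathbf a_i^{\rm H}\mathbf h+g_i$, where the $g_i$ are i.i.d. $\mathcal{CN}(0,\omega)$ and independent of $\mathbf A$. If $\log_2(s/\sigma^2)<r'<r-b$ and $k$ is a sufficiently large constant, then the BS recovers $\mathbf u$ w.h.p.*

*Proof.* Given $\mathbf A$, $\mathbf x$ and $\Delta$, the errors of successive trials are independent and uniform on a cube of side $\Delta$. The accepted trial number is thus geometric with parameter $p$. The accepted error is uniform on the inscribed ball, whose volume is $p\Delta^{2k}=(\pi\sigma^2\Gamma)^k/k!$. After averaging over $\Gamma$, its density at $\mathbf y$ is

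$$
\int_{\|\mathbf y\|^2/\sigma^2}^\infty\frac{t^ke^{-t}}{k!}\cdot\frac{k!}{(\pi\sigma^2t)^k}\,dt=(\pi\sigma^2)^{-k}e^{-\|\mathbf y\|^2/\sigma^2}.
$$

So $\mathbf u-\mathbf x\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$, independently of $(\mathbf A,\mathbf e)$. This proves the first claim.

For the true labels, the terms $-\ln[p(1-p)^{j-1}\Delta^{2k}]$ are i.i.d. over the blocks. We use the bounds

$$
\mathbb E\Big[(j-1)\ln\frac1{1-p}\Big]\le1,\qquad \mathbb E\ln\Gamma\ge\ln k,\qquad k!\le k^{k+1/2}e^{1-k}.
$$

They show that each term has mean at most $-k\ln(\pi e\sigma^2)+2+\ln k$. Fact 1(b) gives $\|\mathbf u-\mathbf A\mathbf c^\natural\|^2/T\le s+o_P(1)$. Consequently,

$$
-\frac1T\ln W_{\mathbf c^\natural}\le\ln\frac s{\sigma^2}+\frac{2+\ln k}{k}+o_P(1).
$$

For large $k$, the true sequence is therefore on the list w.h.p.

Now fix $\mathbf c$, $\mathbf A$ and the step sizes. For any probability density $f$ on $\mathbb R^{2k}$,

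$$
\mathbb E\sum_{\mathbf z}\Delta^{2k}f\big(\Delta(\mathbf z+\mathbf d_j)\big)=1 .
$$

Hence the sum of $W_{\mathbf c}$ over all label sequences has expectation one. The expected list size is thus at most $2^{B+r'T}$.

Two distinct sequences have the same hash with probability $2^{-R}$. Indeed, if $l$ is the last position at which they differ, then the $i$th bit of the hash difference contains $\chi_{i+l}$, which occurs in no earlier bit. The hash is independent of the list and of the true labels. So a false match has probability at most $2^{B+r'T-R}\to0$. ∎

## Appendix C: Proof of Theorems 1 and 2

We first relate the log-loss of a mixture to its distance from the channel.

**Lemma 2.** *Given $\rho,s,\omega,\epsilon>0$, there are $\ell$ and $\zeta>0$ with the following property in every dimension $d$. Let $\mu$ be a distribution on finitely many points within distance $\rho$ of $\mathbf h\in\mathbb C^d$. Let $\mathcal V$ be the affine space through its mean that is spanned by its $\ell$ leading principal directions. Suppose that the random vector $\mathbf a$ satisfies*
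$$
\big|\mathbb E\,e^{\mathfrak j\Re(\mathbf a^{\rm H}\mathbf v)}-e^{-\|\mathbf v\|^2/4}\big|\le\zeta\|\mathbf v\|\quad\text{for all }\mathbf v,
$$
*and let $g\sim\mathcal{CN}(0,\omega)$ be independent of it. Then $q=\sum_{\mathbf c}\mu(\mathbf c)\,\psi_s\big(g+\mathbf a^{\rm H}(\mathbf h-\mathbf c)\big)$ satisfies*
$$
\mathbb E[-\ln q]\ge\ln\big(\pi e\,[\omega+\mathrm{dist}(\mathbf h,\mathcal V)^2]\big)-\epsilon .
$$

*Proof.* Let $\bar{\mathbf c}$ be the mean of $\mu$ and let $t=\mathrm{dist}(\mathbf h,\mathcal V)$. Let $\mathbf o$ be the unit vector pointing from the nearest point of $\mathcal V$ to $\mathbf h$, with $\mathbf o=\mathbf 0$ if $t=0$. The covariance of $\mu$ has trace at most $\rho^2$, and $\mathbf o$ is orthogonal to its leading directions. Thus

$$
\mathbb E_\mu|\mathbf o^{\rm H}(\mathbf c-\bar{\mathbf c})|^2\le\rho^2/\ell . \tag{7}
$$

Define $\mathbf v_{\mathbf c}=\mathbf h-\mathbf c$ and $\mathbf v'_{\mathbf c}=\mathbf v_{\mathbf c}+\mathbf o\mathbf o^{\rm H}(\mathbf c-\bar{\mathbf c})$. Then $\mathbf o^{\rm H}\mathbf v'_{\mathbf c}=t$ and $\|\mathbf v'_{\mathbf c}\|^2\le2\rho^2$ for every $\mathbf c$. With an independent $\mathbf G\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, put

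$$
q'=\sum_{\mathbf c}\mu(\mathbf c)\,\psi_s(g+\mathbf G^{\rm H}\mathbf v'_{\mathbf c}).
$$

We can write $q'=f(g+t\,\mathbf G^{\rm H}\mathbf o)$, where $f$ is a probability density determined by the component of $\mathbf G$ orthogonal to $\mathbf o$. The argument of $f$ is $\mathcal{CN}(0,\omega+t^2)$ and is independent of $f$. Since cross-entropy is at least entropy,

$$
\mathbb E[-\ln q']\ge\ln\big(\pi e(\omega+t^2)\big). \tag{8}
$$

It remains to compare $X=\pi sq$ with $X'=\pi sq'$, both of which lie in $(0,1]$. We have $e^{-|w|^2/s}=\mathbb E\,e^{\mathfrak j\Re(\xi w)}$ for $\xi\sim\mathcal{CN}(0,4/s)$. Take independent copies $\xi_1,\ldots,\xi_J$ and independent samples $\mathbf c_1,\ldots,\mathbf c_J$ from $\mu$. Then

$$
\mathbb EX^J=\mathbb E\exp\Big(\mathfrak j\Re\Big[g\sum_l\xi_l+\mathbf a^{\rm H}\sum_l\xi_l\mathbf v_{\mathbf c_l}\Big]\Big).
$$

The same identity holds for $X'$, with $\mathbf G$ and $\mathbf v'$ in place of $\mathbf a$ and $\mathbf v$. Integrating first over $\mathbf a$ and $\mathbf G$, and then using (7), we get

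$$
\begin{aligned}
|\mathbb EX^J-\mathbb EX'^J|
&\le\zeta\,\mathbb E\Big\|\sum_l\xi_l\mathbf v_{\mathbf c_l}\Big\|+\mathbb E\Big\|\sum_l\xi_l(\mathbf v_{\mathbf c_l}-\mathbf v'_{\mathbf c_l})\Big\|\\
&\le2\rho\sqrt{J/s}\,\big(\zeta+\ell^{-1/2}\big).
\end{aligned} \tag{9}
$$

By Jensen's inequality, $0\le-\ln X'\le\mathbb E_\mu|g+\mathbf G^{\rm H}\mathbf v'_{\mathbf c}|^2/s$. So the second moment of $\ln X'$ is bounded in terms of $\rho,s,\omega$. We can therefore choose $\Lambda=\Lambda(\rho,s,\omega,\epsilon)$ such that $\varphi(y)=\min(-\ln y,\Lambda)$ satisfies

$$
\mathbb E\varphi(X')\ge\mathbb E[-\ln X']-\epsilon/2 .
$$

The function $\varphi$ is continuous on $[0,1]$. Approximate it uniformly within $\epsilon/8$ by a fixed polynomial. By (9), small $\zeta$ and large $\ell$ then give $\mathbb E\varphi(X)\ge\mathbb E\varphi(X')-\epsilon/2$. Since $-\ln X\ge\varphi(X)$, the lemma follows from (8). ∎

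**Lemma 3.** *Fix $\sigma>0$, $F\ge4$ and $\delta'>0$, and let $i_0=T-m+1$. For suitable constants $\rho_0,\epsilon,\ell,L$, the prediction computed from the true $\mathbf u$ satisfies $|\mathbf h-\mathbf v|_{i_0}^2\le P_F+\delta'$ w.h.p.*

*Proof.* *Localize.* On fold 1, the root mean squares of $\mathbf a_j^{\rm H}(\mathbf h-\mathbf c^\natural)$ and of $g_j$ are w.h.p. at most $2\sqrt D$ and $2\sqrt\omega$. By the optimality of $\mathbf c_0$ and the triangle inequality, the root mean square of $\mathbf a_j^{\rm H}(\mathbf h-\mathbf c_0)$ is then at most $2\sqrt D+4\sqrt\omega$.

Apply Fact 1(c) with $\gamma=2^{-bF-1}$ to the directions of all vectors $\mathbf h-\mathbf c$. The total failure probability is at most $2^{B-bT-m}\to0$. Hence w.h.p.

$$
\|\mathbf h-\mathbf c_0\|\le\rho_0:=(2\sqrt D+4\sqrt\omega)/t .
$$

This event depends only on fold 1, and we work on it from now on. It implies $\mathbf c^\natural\in\mathcal C'$.

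For $i\le i_0$ we have $|\cdot|_i\le\sqrt F\|\cdot\|$, because $n-i+1\ge n/F$ in Scheme 1. Thus $|\mathbf h-\mathbf c|_i\le\rho$ for all $\mathbf c\in\mathcal C'$. The constant $\rho$ does not depend on $L\ge L_0$.

*Propose.* Let $q_i=\sum_{\mathbf c}\mu_i(\mathbf c)\psi_s(u_i-\mathbf a_i^{\rm H}\mathbf c)$. The product of these terms telescopes:

$$
\prod_{i\in\mathcal I}q_i=\frac1{|\mathcal C'|}\sum_{\mathbf c\in\mathcal C'}\prod_{i\in\mathcal I}\psi_s(u_i-\mathbf a_i^{\rm H}\mathbf c)\ge2^{-B}\prod_{i\in\mathcal I}\psi_s(u_i-\mathbf a_i^{\rm H}\mathbf c^\natural).
$$

The average of $|u_i-\mathbf a_i^{\rm H}\mathbf c^\natural|^2$ over $\mathcal I$ is at most $s+o_P(1)$, and $|\mathcal I|=(F-3)T/F$. Therefore

$$
\frac1{|\mathcal I|}\sum_{i\in\mathcal I}-\ln q_i\le\ln\big(\pi e(P_F+\omega)\big)+o_P(1). \tag{10}
$$

Let $t_i$ be the distance from $\mathbf h$ to $\mathcal V_i$ in $|\cdot|_i$. Condition on the past $(\mathbf a_j,u_j)_{j<i}$ and apply Lemma 2 in the range of $\mathbf\Pi_i$, with the norm $|\cdot|_i$. Its hypothesis follows from Fact 1(a), for large $T$ in Scheme 1 and for large $L$ in Scheme 2. We obtain

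$$
\mathbb E[-\ln q_i\mid\text{past}]\ge\ln\big(\pi e(\omega+t_i^2)\big)-\epsilon . \tag{11}
$$

We also have $0\le-\ln(\pi sq_i)\le\mathbb E_{\mu_i}|u_i-\mathbf a_i^{\rm H}\mathbf c|^2/s$. By Fact 1(b) with $|\mathcal S|=1$, the conditional variances of $\ln q_i$ are bounded by a constant. The average of the martingale differences $\ln q_i-\mathbb E[\ln q_i\mid\text{past}]$ is thus $o_P(1)$. Comparing (10) with (11) shows that w.h.p.

$$
\min_{i\in\mathcal I}t_i^2\le(P_F+\omega)e^{2\epsilon}-\omega . \tag{12}
$$

The point of $\mathcal V_i$ nearest to $\mathbf h$ lies within $\rho$ of the mean. So some candidate $\mathbf v'$ from step $i$ has $|\mathbf h-\mathbf v'|_i^2\le t_i^2+\epsilon^2$.

*Select.* Each candidate $\mathbf v'$ from step $i$ is determined by the past and satisfies $|\mathbf h-\mathbf v'|_i\le2\rho$. Consider the two quantities

$$
|\mathbf h-\mathbf v'|_{i_0}^2\qquad\text{and}\qquad\frac1m\sum_{j\in\text{fold }F-1}|u_j-\mathbf a_j^{\rm H}\mathbf v'|^2-\omega .
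$$

In Scheme 1, the first is the average of $|\mathbf a_j^{\rm H}(\mathbf h-\mathbf v')|^2$ over $i_0\le j\le n$. In Scheme 2, it equals $|\mathbf h-\mathbf v'|_i^2$. By Fact 1(b) and Gaussian tail bounds for the noise terms, both quantities are within $\epsilon$ of $|\mathbf h-\mathbf v'|_i^2$, except with probability $O(T^{-2})$.

There are $O(T)$ candidates, so w.h.p. this holds for all of them. The selected candidate then satisfies

$$
|\mathbf h-\mathbf v|_{i_0}^2\le\min_it_i^2+\epsilon^2+3\epsilon .
$$

By (12), a small $\epsilon$ completes the proof. ∎

*Proof of Theorems 1 and 2.* Take $\sigma^2$ slightly larger than $\sigma_\star^2=(D+\nu)/(2^{r-b}-1)$. Then $\log_2(s/\sigma^2)<r-b$, so Lemma 1 delivers $\mathbf u$ to the BS. As $\sigma\to\sigma_\star$ and $F\to\infty$,

$$
P_F\to P,\qquad P_F+\omega\to\sigma_\star^22^r=\frac{P+\nu}{1-2^{-r}} . \tag{13}
$$

Theorem 2 now follows from Lemma 3.

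In Scheme 1 the rows are exchangeable, so Lemma 3 applies to every $\mathbf v^{(f)}$. Condition on the data outside fold $f$. By Fact 1(b), the average of $|\mathbf a_j^{\rm H}(\mathbf h-\mathbf v^{(f)})|^2$ over fold $f$ is at most $P_F+\delta'+o_P(1)$. For $j$ in this fold, (5) gives

$$
\mathbf a_j^{\rm H}(\mathbf h-\hat{\mathbf h})=(1-\lambda)\mathbf a_j^{\rm H}(\mathbf h-\mathbf v^{(f)})-\lambda g_j .
$$

The $g_j$ of this fold are independent of $(\mathbf A,\mathbf v^{(f)})$. The mean square of the left side over the fold is therefore at most

$$
(1-\lambda)^2P_F+\lambda^2\omega+\delta'+o_P(1)=P_F-\frac{P_F^2}{P_F+\omega}+\delta'+o_P(1).
$$

For the unmeasured part, Lemma 3 gives w.h.p.

$$
\|\mathbf\Pi_{T+1}(\mathbf h-\mathbf v^{(1)})\|^2\le\frac{n-T+m}{n}(P_F+\delta').
$$

The vectors $\mathbf a_j/\sqrt n$ are orthonormal, so the two parts add up to

$$
\|\hat{\mathbf h}-\mathbf h\|^2\le P_F-\tau\frac{P_F^2}{P_F+\omega}+\frac{P_F}{F}+2\delta'+o_P(1).
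$$

By (13), this is below $D^\star+\delta$ for suitable $\sigma$, $F$ and $\delta'$. ∎

## Appendix D: Proof of Theorem 3

We use two classical results.

- *Riesz's rearrangement inequality* [20, Theorem 3.7]. Let $f$ be a centered isotropic Gaussian density. Among sets $\mathcal A,\mathcal S$ of given volumes, $\int_{\mathcal A}\int_{\mathcal S}f(\mathbf y-\mathbf x)\,d\mathbf y\,d\mathbf x$ is largest when both are centered balls.
- *The bounded differences inequality* [21]. Suppose that a function $Y$ of $J$ independent variables changes by at most $1/J$ when one variable is changed. Then $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2/(8J)}$ for all $t$.

**Step 1: A random model.** By continuity, there are $0<D_0<D$ and $P_0>D_0$ such that, with $Q=P_0+\nu$,

$$
Q<(D_0+\nu)\frac{2^r-1}{2^{r-b}-1},\qquad P_0-\tau(1-2^{-r})\frac{P_0^2}{Q}>D_1:=D^\star-\frac\delta2 . \tag{14}
$$

Put $\alpha=(P_0-D_0)/Q\in(0,1)$. The first inequality in (14) is equivalent to

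$$
2^{-b}<1-\alpha+\alpha2^{-r}. \tag{15}
$$

Draw $2^B$ codewords $\mathbf c_j$ independently from $\mathcal{CN}(\mathbf 0,\frac{P_0-D_0}{n}\mathbf I)$. Let $\mathbf h=\mathbf c+\mathbf z$, where $\mathbf c$ is a uniformly chosen codeword and $\mathbf z\sim\mathcal{CN}(\mathbf 0,\frac{D_0}{n}\mathbf I)$ is independent.

Fix an encoder and its seed. All estimates in Steps 1–4 are uniform in this choice. Averaged over the codebook, $\mathbf x\sim\mathcal{CN}(\mathbf 0,Q\mathbf I)$ and

$$
\tilde{\mathbf c}:=\mathbf A\mathbf c=\alpha\mathbf x+\mathbf w,
$$

where $\mathbf w\sim\mathcal{CN}(\mathbf 0,\alpha(1-\alpha)Q\mathbf I)$ is independent of $\mathbf x$. The law of $\mathbf x$ given $\mathbf c$ depends only on $\tilde{\mathbf c}$.

A ball of squared radius $Ty$ in $\mathbb C^T$ has volume $V(y)=(\pi Ty)^T/T!$. Stirling's formula gives

$$
(\pi ey)^Te^{-o(T)}\le V(y)\le(\pi ey)^T .
$$

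Fix a small $\epsilon>0$. With probability $1-o(1)$, $\mathbf x$ lies in the shell $\big|\|\mathbf x\|^2/(TQ)-1\big|\le\epsilon$. This shell has volume at most $e^{\epsilon T}V(Q)$, and on it the density of $\mathbf x$ is at most $e^{\epsilon T}/V(Q)$.

Intersect the encoder's $2^R$ cells with the shell, and cut them into pieces $\mathcal A_l$ of volume at most $2^{-R}V(Q)$. This can be done with at most $2^{R+1}e^{\epsilon T}$ pieces. Each piece has probability at most $2^{-R}e^{\epsilon T}$. We reveal $l$ to the decoder, which can only help it.

**Step 2: The true codeword does not stand out.** Let $\vartheta=2^{B-R}e^{-2\epsilon T}$. We claim that

$$
\sum_l\Pr\big(\mathbf x\in\mathcal A_l,\ \Pr(\mathbf x\in\mathcal A_l\mid\mathbf c)>\vartheta\big)\to0 . \tag{16}
$$

The event $\|\tilde{\mathbf c}\|^2>T\alpha Q(1+\epsilon)$ has vanishing probability. Let $\mathcal S_l$ be the set of the remaining values of $\tilde{\mathbf c}$ for which $\Pr(\mathbf x\in\mathcal A_l\mid\tilde{\mathbf c})>\vartheta$.

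Markov's inequality gives $\Pr(\tilde{\mathbf c}\in\mathcal S_l)\le2^{-B}e^{3\epsilon T}$. On $\mathcal S_l$, the density of $\tilde{\mathbf c}$ is at least $(\pi e\alpha Q)^{-T}e^{-\epsilon T}$. Hence, for large $T$,

$$
\mathrm{vol}(\mathcal S_l)\le V(\alpha Q2^{-b}e^{5\epsilon}).
$$

Let $\mathbf x^*$ be uniform on the centered ball of volume $2^{-R}V(Q)$ and independent of $\mathbf w$. Apply Riesz's inequality to $\alpha\mathcal A_l$ and $\mathcal S_l$. Together with the bound on the density of $\mathbf x$, it gives

$$
\Pr(\mathbf x\in\mathcal A_l,\ \tilde{\mathbf c}\in\mathcal S_l)\le2^{-R}e^{\epsilon T}\Pr\big(\|\alpha\mathbf x^*+\mathbf w\|^2\le T\alpha Q2^{-b}e^{5\epsilon}\big).
$$

The variable $\|\alpha\mathbf x^*+\mathbf w\|^2/T$ concentrates exponentially around $\alpha Q(\alpha2^{-r}+1-\alpha)$. By (15), the last probability is at most $e^{-c_1T}$ for large $T$, with a constant $c_1>0$ that is the same for all sufficiently small $\epsilon$. The sum over $l$ is at most $2e^{(2\epsilon-c_1)T}$. This proves (16) for small $\epsilon$.

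**Step 3: The codebook does not help the decoder.** With probability $1-o(1)$ we have $\|\mathbf h\|^2\le2P_0$, and then every successful estimate lies in a ball of constant radius. Choose a net $\mathcal N$ of this ball with $\ln|\mathcal N|=O(n)$. Take it so fine that rounding a successful estimate to $\mathcal N$ leaves its squared error at most $D_1$.

For $\mathbf v\in\mathcal N$, define

$$
Z_{l,\mathbf v}(\mathbf c)=\Pr\big(\mathbf x\in\mathcal A_l,\ \|\mathbf h-\mathbf v\|^2\le D_1\mid\mathbf c\big)\cdot\mathbb 1\{\Pr(\mathbf x\in\mathcal A_l\mid\mathbf c)\le\vartheta\}.
$$

By (16), the best decoder's success probability, averaged over the codebook, is at most

$$
o(1)+\sum_l2^{-B}\,\mathbb E\max_{\mathbf v\in\mathcal N}\sum_jZ_{l,\mathbf v}(\mathbf c_j). \tag{17}
$$

The terms of the inner sum are independent and lie in $[0,\vartheta]$. Since $e^y\le1+2y$ on $[0,1]$,

$$
\begin{aligned}
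\mathbb E\max_{\mathbf v}\sum_jZ_{l,\mathbf v}(\mathbf c_j)
&\le\vartheta\ln\sum_{\mathbf v}\mathbb E\exp\Big(\sum_jZ_{l,\mathbf v}(\mathbf c_j)/\vartheta\Big)\\
&\le\vartheta\ln|\mathcal N|+2^{B+1}\max_{\mathbf v}\mathbb EZ_{l,\mathbf v}(\mathbf c).
\end{aligned}
$$

The first term contributes $O(ne^{-\epsilon T})$ to (17). This vanishes because $\log n=o(T)$. So there are points $\mathbf v_l\in\mathcal N$, not depending on the codebook, for which (17) is at most

$$
o(1)+2\sum_l\Pr\big(\mathbf x\in\mathcal A_l,\ \|\mathbf h-\mathbf v_l\|^2\le D_1\big). \tag{18}
$$

**Step 4: A decoder without the codebook fails.** Marginally, $\mathbf h\sim\mathcal{CN}(\mathbf 0,\frac{P_0}n\mathbf I)$. Write $\mathbf h=\bar{\mathbf h}+\mathbf h'$, where

$$
\bar{\mathbf h}=\mathbb E[\mathbf h\mid\mathbf x]=\frac{P_0}{nQ}\mathbf A^{\rm H}\mathbf x .
$$

The Gaussian vector $\mathbf h'$ is independent of $\mathbf x$. Its covariance has norm at most $P_0/n$ and trace $P_0-(T/n)P_0^2/Q$. On the shell, $\bar{\mathbf h}-\mathbf v_l$ is a bounded function of $\mathbf x$, so its inner product with $\mathbf h'$ is $o_P(1)$. Using $\|\mathbf v\|^2\ge\|\mathbf A\mathbf v\|^2/n$, we obtain

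$$
\|\mathbf h-\mathbf v_l\|^2\ge P_0-\tau\frac{P_0^2}{Q}+\frac{P_0^2}{nQ^2}\Big\|\mathbf x-\frac Q{P_0}\mathbf A\mathbf v_l\Big\|^2-o_P(1).
$$

For each $l$, consider the event that $\mathbf x\in\mathcal A_l$ and that the last squared norm is at most $TQ2^{-R/T}e^{-3\epsilon}$. By the density bound, its probability is at most $2^{-R}e^{-2\epsilon T}$. The sum over $l$ is at most $2e^{-\epsilon T}$. Therefore

$$
\|\mathbf h-\mathbf v_l\|^2\ge P_0-\tau\big(1-2^{-r}e^{-3\epsilon}\big)\frac{P_0^2}{Q}-o_P(1).
$$

By (14), the constant on the right exceeds $D_1$ for small $\epsilon$. Hence (18) tends to zero.

**Step 5: Encoders chosen from the model.** For $E\in\mathcal E$, let $Y_E(\mathcal C)$ be the success probability of the best decoder, averaged over the seed. Steps 1–4 show that $\max_E\mathbb EY_E\to0$.

For a fixed map from message and seed to an estimate, the success probability is an average over the $2^B$ codewords of terms in $[0,1]$. The function $Y_E$ is the supremum of these averages. Replacing one codeword thus changes $Y_E$ by at most $2^{-B}$. The bounded differences inequality gives

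$$
\mathbb E\max_{E\in\mathcal E}Y_E\le\max_{E\in\mathcal E}\mathbb EY_E+\sqrt{\frac{\ln|\mathcal E|}{2^{B+1}}}\to0 .
$$

So there is a sequence of codebooks with $\max_EY_E\to0$. Finally, condition on $\|\mathbf z\|^2\le D$, an event whose probability tends to one. The resulting channel distribution satisfies (2), and the success probabilities still vanish uniformly over $\mathcal E$. ∎
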